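\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\eps}{\varepsilon}

\title{\bf Compact Relaxations of the Hamiltonian Circuit Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how much of the gap between the permutohedron and the hamiltonian circuit polytope can be closed by a relaxation of polynomial size. An explicit linear system of size $O(n^4)$ closes at least a third of the gap in every direction, for every variable domain. For the domain $1,\ldots,n$ it closes at least half in every direction and all of it in almost every direction. The same system gives the optimal value of every Gilmore--Gomory instance of the traveling salesman problem. The subtour relaxation, by comparison, guarantees only a quarter. We also show that for some constant $\eta>0$, closing a fraction $1-\eta$ of the gap requires exponential size, and that the polytope has linear and semidefinite extension complexity $2^{\Theta(n)}$ for every domain.
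\end{abstract}

\section{Introduction}

A tour of cities $1,\ldots,n$ can be recorded by naming the successor $x_i$ of each city $i$. The {\em circuit constraint} \cite{Lau78} says that these successors form a single cycle. If the cities carry numerical names $v_1<\cdots<v_n$, called the {\em domain}, then a permutation $\sigma$ is recorded as $x^\sigma=(v_{\sigma(1)},\ldots,v_{\sigma(n)})$. We call $\sigma$ and $x^\sigma$ {\em circuits} when $\sigma$ is an $n$-cycle. Their convex hull is the {\em hamiltonian circuit polytope} $H_n(v)$. The {\em standard domain} is $u=(1,\ldots,n)$. We assume $n\geq4$ throughout.

Gen\c{c}-Kaya and Hooker \cite{GH18} introduced this polytope as a source of linear relaxations for sequencing problems. They found its dimension, a criterion for facets, and explicit facets on the first three levels of a hierarchy. They left open how such inequalities compare with those known for the 0--1 model of the traveling salesman problem (TSP). Behind their work lies a broader question: how good can a linear relaxation of the circuit constraint be?

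The natural baseline is the {\em permutohedron} $P_n(v)$, the convex hull of all the $x^\sigma$, which ignores subtours altogether. A {\em relaxation} is a closed convex set $Q$ with $H_n(v)\subseteq Q\subseteq P_n(v)$. Its {\em gain} in direction $a\in\mathbb{R}^n$ is
\[
g_Q(a)=\min_{x\in Q}ax-\min_{x\in P_n(v)}ax .
\]
The largest possible gain is $g_H(a)$, that of $H_n(v)$ itself. We say that $Q$ {\em closes a fraction $\rho$ of the gap} if $g_Q(a)\geq\rho\,g_H(a)$ for every $a$, or equivalently if $Q\subseteq\rho H_n(v)+(1-\rho)P_n(v)$. This is a statement about all facets of $H_n(v)$ at once, known or not.

Our main result is a relaxation $R_n(v)$, the projection of a linear system of size $O(n^4)$, that closes $1/3$ of the gap for every domain and $1/2$ for the standard domain (Theorem~\ref{th:main}). For the standard domain and a random objective, its optimal solution is a circuit with probability tending to one (Theorem~\ref{th:random}). A constant fraction is the most that can be guaranteed. There is an $\eta>0$ such that every linear or semidefinite relaxation of $H_n(u)$ closing $1-\eta$ of the gap has size $2^{\Omega(n)}$ (Theorem~\ref{th:lower}).

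We begin with earlier work and with a change of coordinates that reveals a spanning tree problem at each vertex of the permutohedron. We next present the linear system and show that it solves all $n!$ of these tree problems simultaneously. Turning trees into circuits then gives the main result. After this we identify a family of $n!\,2^{-O(n)}$ facets that the system implies and the subtour elimination constraints do not, and we show that those constraints close exactly a quarter of the gap in the asymptotic worst case. We finish with random objectives and the lower bounds.

\section{Related Sequencing Problems}

In the 0--1 model of the TSP, $y_{ij}=1$ when $j$ follows $i$, so that $x=yv$. The {\em subtour relaxation} consists of the doubly stochastic matrices $y$ with
\begin{equation}\label{eq:sec}
y(V,\bar V)\geq1\quad\mbox{for all nonempty $V\subsetneq[n]$}.
\end{equation}
Here $[n]=\{1,\ldots,n\}$, a bar denotes the complement in $[n]$, and $y(A,B)=\sum_{i\in A,j\in B}y_{ij}$. We write $S_n(v)$ for its image under $y\mapsto yv$, and $g_S$ for the gain of $S_n(v)$.

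Minimizing $ax$ over $H_n(v)$ is the TSP with product costs $c_{ij}=a_iv_j$. Sarvanov \cite{Sar80} proved that the product TSP is NP-hard, and Plante, Lowe and Chandrasekaran \cite{PLC87} gave a heuristic for it. Product matrices are permuted Monge matrices, for which there is a theory of subtour patching that starts with Gilmore and Gomory \cite{GG64} and is surveyed in \cite{BDDVW98,GLS85}. We take from this theory the patching graph, the spanning tree bound on the cost of a tour, the use of pyramidal cycles for patching, and the insight that consecutive tree edges are the source of hardness. The patching graph depends on the objective, however, whereas a relaxation must be fixed in advance.

Our system combines flows, as in \cite{Cla84}, with precedence variables, as in \cite{GP99,SSB05}. Related combinations appear in \cite{GPRS18}. The contribution here is the analysis. We know of no earlier proof that a single compact relaxation attains the Gilmore--Gomory bound on all instances.

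On the negative side, the TSP polytope has universal faces \cite{BS96} and exponential extension complexity \cite{FMPTW15,Rot17}. These properties need not survive projection, and $H_n(v)$ is a projection to only $n-1$ dimensions. We obtain our lower bounds by a reduction from a recent theorem of Pelleriti and Pokutta \cite{PP26} on stable sets.

\section{The Patching Graph}

Fix a permutation $\varphi$. Let $i_k=\varphi^{-1}(k)$ and $A_k=\{i_1,\ldots,i_k\}$. For a doubly stochastic matrix $y$ and $0\leq k,l\leq n$, define
\[
z_{kl}=\min\{k,l\}-y(A_k,[l]),\qquad
z_k=z_{kk}=y\big(A_k,\overline{[k]}\big)=y\big(\bar A_k,[k]\big).
\]
These numbers are nonnegative, and they vanish if $k$ or $l$ is $0$ or $n$. Taking differences gives
\begin{equation}\label{eq:diff}
y_{i_kl}=\mathbf{1}_{k=l}-z_{kl}+z_{k-1,l}+z_{k,l-1}-z_{k-1,l-1}.
\end{equation}
In particular, $y_{i_{k+1},k+1}\geq0$ says that
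\begin{equation}\label{eq:conflict}
z_{k,k+1}+z_{k+1,k}\geq z_k+z_{k+1}-1 .
\end{equation}
For any cost matrix $c$, multiplying (\ref{eq:diff}) by $c_{i_kl}$ and summing yields
\begin{equation}\label{eq:monge}
\sum_{i,j}c_{ij}y_{ij}=\sum_ic_{i\varphi(i)}+\sum_{k,l=1}^{n-1}d_{kl}z_{kl},
\qquad d_{kl}=c_{i_k,l+1}+c_{i_{k+1},l}-c_{i_kl}-c_{i_{k+1},l+1}.
\end{equation}

Given an objective $a$, we choose $\varphi$ so that $a_{i_1}\geq\cdots\geq a_{i_n}$, and we put
\[
\delta_k=a_{i_k}-a_{i_{k+1}},\qquad \eps_k=v_{k+1}-v_k,\qquad w_k=\delta_k\eps_k\qquad(k\in[n-1]).
\]
Conversely, any $\varphi$ and any $\delta\geq0$ arise from some $a$. Let $\Delta_k(x)=\sum_{i\in A_k}x_i-\sum_{j\leq k}v_j$. The functions $\Delta_1,\ldots,\Delta_{n-1}$ are affine coordinates on the hyperplane $\sum_ix_i=\sum_iv_i$. For $x=yv$, applying (\ref{eq:monge}) to product costs gives
\begin{equation}\label{eq:gain}
\Delta_k(x)=\sum_l\eps_lz_{kl},\qquad
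ax-ax^\varphi=\sum_k\delta_k\Delta_k(x)\geq\sum_kw_kz_k .
\end{equation}
Thus $x^\varphi$ minimizes $ax$ over $P_n(v)$, and $g_Q(a)$ is the minimum of $\sum_k\delta_k\Delta_k$ over $Q$.

The {\em patching graph} $G_\varphi$ has a node for each cycle of $\varphi$. For each $k\in[n-1]$ it has an edge, called {\em link} $k$, joining the cycles that contain its {\em ends} $k$ and $k+1$. The graph is connected and may have loops and parallel links. Links $k$ and $k+1$ are {\em consecutive}.

Let $\kappa(K)$ be the number of components that remain when a set $K$ of links is deleted. For weights $w\geq0$, a minimum spanning tree has exactly $\kappa(\{k:w_k>t\})-1$ links heavier than $t$. Its weight is therefore
\begin{equation}\label{eq:kruskal}
\mst(w)=\int_0^\infty\big(\kappa(\{k:w_k>t\})-1\big)\,dt .
\end{equation}
It follows that $\sum_kw_kz_k\geq\mst(w)$ whenever $z$ satisfies the {\em tree inequalities}
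\begin{equation}\label{eq:tree}
\sum_{k\in K}z_k\geq\kappa(K)-1\quad\mbox{for all $K\subseteq[n-1]$}.
\end{equation}
These are the familiar partition inequalities for spanning trees \cite{Cho89}, applied to $G_\varphi$.

\section{A Compact Relaxation}

Let $Y_n$ be the set of doubly stochastic matrices $y$ for which the following system has a solution $p,f$:
\begin{equation}\label{eq:lp}
\begin{array}{ll}
p_{ii}=0,\quad p_{ij}+p_{ji}=1,\quad p_{ij}\geq0 & \mbox{all $i\neq j$}\\[1ex]
0\leq f^{st}_{ij}\leq y_{ij} & \mbox{all $i,j$ and $s\neq t$}\\[1ex]
\sum_jf^{st}_{ij}=p_{ts}+p_{it}-p_{is} & \mbox{all $i$ and $s\neq t$}\\[1ex]
\sum_if^{st}_{ij}=p_{ts}+p_{sj}-p_{tj} & \mbox{all $j$ and $s\neq t$.}
\end{array}
\end{equation}
The system has size $O(n^4)$ and is invariant under renumbering of the cities. We define $R_n(v)=\{yv:y\in Y_n\}$ and write $g_R$ for its gain.

The matrix of every circuit belongs to $Y_n$. To see this, list the cities in tour order from any starting point, and let $p_{ij}$ indicate that $i$ is listed strictly before $j$. Let $f^{st}$ be the incidence matrix of the part of the tour that leads from $s$ to $t$. If $s$ is listed before $t$, the two right-hand sides indicate that $i\in[s,t)$ and that $j\in(s,t]$ in the list order. Otherwise they indicate that $i\notin[t,s)$ and that $j\notin(t,s]$. In both cases the equations hold.

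In any solution of (\ref{eq:lp}), the net outflow of $f^{st}$ at $i$ is $(p_{it}+p_{ti})-(p_{is}+p_{si})=\mathbf{1}_{i=s}-\mathbf{1}_{i=t}$. So $f^{st}$ is a unit flow from $s$ to $t$, which implies (\ref{eq:sec}). Hence
\[
H_n(v)\subseteq R_n(v)\subseteq S_n(v)\subseteq P_n(v).
\]
Although (\ref{eq:lp}) does not mention $\varphi$, it controls every patching graph.

\begin{theorem}\label{th:tree}
Every $y\in Y_n$ satisfies the tree inequalities (\ref{eq:tree}) for every permutation $\varphi$.
\end{theorem}

\begin{proof}
For $0\leq k\leq n$ and a city $s$, define the potential
\[
F_k(s)=\sum_{i\in A_k}p_{is}+\sum_{j\leq k}p_{sj}.
\]
Then $F_0(s)=0$ and $F_n(s)=n-1$. For $s\neq t$, add the row equations of $f^{st}$ over $i\in A_k$ and subtract the column equations over $j\leq k$. There are $k$ of each, so $p_{ts}$ cancels, leaving
\begin{equation}\label{eq:pot}
F_k(t)-F_k(s)=f^{st}\big(A_k,\overline{[k]}\big)-f^{st}\big(\bar A_k,[k]\big)\leq z_k .
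\end{equation}

Now fix $K$. The components of $G_\varphi-K$ partition the cities into $\kappa(K)$ classes. Mark one city in each class, and let $m(j)$ be the marked city in the class of $j$. We have $m(k)=m(k+1)$ for $k\notin K$. We also have $m(i_k)=m(k)$ for all $k$, because $\varphi(i_k)=k$. By (\ref{eq:pot}) and summation by parts,
\begin{align*}
\sum_{k\in K}z_k&\geq\sum_{k=1}^{n-1}\big(F_k(m(k+1))-F_k(m(k))\big)\\
&=F_n(m(n))-\sum_{k=1}^n\big(F_k(m(k))-F_{k-1}(m(k))\big)\\
&=n-1-\sum_{k=1}^n\big(p_{i_k,m(i_k)}+p_{m(k),k}\big)
\;=\;n-1-\sum_{j=1}^n\big(p_{j,m(j)}+p_{m(j),j}\big).
\end{align*}
A term of the last sum is $0$ if $j$ is marked and $1$ otherwise. The sum is $n-\kappa(K)$, which proves (\ref{eq:tree}).
\end{proof}

Together with (\ref{eq:gain}), the theorem gives
\begin{equation}\label{eq:sandwich}
\mst(w)\leq g_R(a)\leq g_H(a).
\end{equation}

It also applies beyond product costs. A matrix $c$ is {\em permuted Monge} if the cities can be numbered, and $\varphi$ chosen, so that all $d_{kl}\geq0$ in (\ref{eq:monge}). In a {\em Gilmore--Gomory instance}, each city $j$ has an entry state $b_j$ and an exit state $b'_j$. The cost $c_{ij}$ is $\int_{b'_i}^{b_j}r^+$ if $b_j\geq b'_i$ and $\int_{b_j}^{b'_i}r^-$ otherwise, where $r^+,r^-$ are integrable functions with $r^++r^-\geq0$. Sorting the states makes this matrix Monge, since $d_{kl}$ is then the integral of $r^++r^-$ over $[b'_{i_k},b'_{i_{k+1}}]\cap[b_l,b_{l+1}]$. Gilmore and Gomory \cite{GG64} proved that an optimal tour of such an instance costs exactly
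\begin{equation}\label{eq:gg}
\sum_ic_{i\varphi(i)}+\mst(d_{11},\ldots,d_{n-1,n-1}).
\end{equation}

\begin{corollary}
For every permuted Monge matrix $c$, the minimum of $\sum c_{ij}y_{ij}$ over $Y_n$ is at least (\ref{eq:gg}). For every Gilmore--Gomory instance it equals the optimal tour cost.
\end{corollary}

\begin{proof}
Drop the terms with $k\neq l$ from (\ref{eq:monge}) and apply Theorem~\ref{th:tree}. The second statement follows because $Y_n$ contains every tour.
\end{proof}

As an example, take the level~2 facet $3x_2+2x_3+5x_7\geq21$ of $H_7(u)$ from \cite{GH18}. With $(i_1,i_2,i_3)=(7,2,3)$ it reads $2\Delta_1+\Delta_2+2\Delta_3\geq4$. Deleting links $1,2,3$ isolates cities $2$ and $3$, so $z_1+z_2+z_3\geq2$. By (\ref{eq:gain}) and (\ref{eq:conflict}), every point of $R_7(u)$ satisfies
\[
2\Delta_1+\Delta_2+2\Delta_3\geq2z_1+z_2+2z_3+(z_1+z_2-1)+(z_2+z_3-1)\geq4 .
\]

\section{Strength of the Relaxation}

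To bound $g_H$ from above, we convert spanning trees into circuits. An {\em orientation} selects one of the arrows $k\to k+1$ and $k+1\to k$ for each pair of consecutive links. For a spanning tree $T$ of $G_\varphi$ and $k\in T$, let $N_T(k)$ be the set of links, including $k$, that can be reached from $k$ along arrows without leaving $T$. The next lemma is pyramidal patching \cite{GLS85} expressed in the coordinates $\Delta_k$.

\begin{lemma}\label{le:patch}
For every spanning tree $T$ and every orientation, there is a circuit with $\Delta_k=\sum_{l\in N_T(k)}\eps_l$ for $k\in T$ and $\Delta_k=0$ for $k\notin T$. Consequently
\begin{equation}\label{eq:upper}
g_H(a)\leq\sum_{k\in T}\;\sum_{l\in N_T(k)}\delta_k\eps_l .
\end{equation}
\end{lemma}

\begin{proof}
Split $T$ into maximal runs $\{k_1,\ldots,k_2\}$ of consecutive links. Call a city $j$ with $k_1<j\leq k_2$ {\em ascending} if $j\to j-1$ and {\em descending} if $j-1\to j$. Associate with the run the cycle that starts at $k_1$, visits the ascending cities in increasing order, then $k_2+1$, and then the descending cities in decreasing order. The cycles of different runs are disjoint. Let $\psi$ be their product and let $\sigma=\psi\circ\varphi$.

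Composing a permutation with a cycle whose elements lie in distinct cycles of the permutation merges those cycles. Since $T$ is acyclic, this happens for each run in turn. Since $T$ is spanning, $\sigma$ is a circuit.

We have $\sigma(A_k)=\psi([k])$, which is $[k]$ if $k\notin T$. Suppose $k$ lies in the run above. Let $j^-$ be the largest city $j\leq k$ of the run that is descending or equal to $k_1$. Let $j^+$ be the smallest city $j>k$ of the run that is ascending or equal to $k_2+1$. Then $\psi([k])$ is $[k]$ with $j^-$ replaced by $j^+$. Thus $\Delta_k=v_{j^+}-v_{j^-}$, while $N_T(k)=\{j^-,\ldots,j^+-1\}$.
\end{proof}

\begin{theorem}\label{th:main}
For every domain $v$, the relaxation $R_n(v)$ closes $1/3$ of the gap. For the standard domain it closes $1/2$.
\end{theorem}

\begin{proof}
By (\ref{eq:sandwich}), it is enough to show that $g_H(a)\leq3\,\mst(w)$, with $2$ in place of $3$ when $v=u$. Let $T$ be a minimum spanning tree.

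If $v=u$, then all $\eps_l=1$. Consider the orientation in which every arrow leaves an odd link, and its reverse. For each $k\in T$, we have $|N_T(k)|=1$ in one of them and $|N_T(k)|\leq3$ in the other. Averaging the two bounds (\ref{eq:upper}) gives $g_H(a)\leq2\,\mst(w)$.

For a general domain we use a random orientation. By continuity we may assume that all $\delta_k>0$. Put $r_k=\frac12\ln(\eps_k/\delta_k)$, so that
\[
\delta_k\eps_l=\sqrt{w_kw_l}\;e^{r_l-r_k}.
\]
Draw one number $\theta$ with density $\frac12e^{-|\theta|}$. Give link $k$ the height $h_k=r_k-\theta$ if $k$ is odd and $h_k=r_k$ if $k$ is even, and point every arrow downhill. Write $k\leadsto l$ if arrows lead from $k$ to $l$, whether or not inside $T$. For $k\neq l$ let
\[
M_{kl}=\Pr(k\leadsto l)\,e^{r_l-r_k}+\Pr(l\leadsto k)\,e^{r_k-r_l}.
\]
Taking expectations in (\ref{eq:upper}) and using $\sqrt{w_kw_l}\leq(w_k+w_l)/2$, we obtain
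\[
g_H(a)\leq\sum_{k\in T}w_k\Big(1+\frac12\sum_{l\neq k}M_{kl}\Big).
\]
We show that $\sum_{l>k}M_{kl}\leq2$. The same bound holds for $l<k$ by reflection, and the theorem follows.

The law of $\theta$ is symmetric, and only differences of heights matter. We may therefore shift the indices so that $k=0$, and assume $r_0=0$. Negating $\theta$ and all $r_l$ reverses every arrow and preserves $M$. So if link $2$ exists, we may also assume $r_2\leq0$.

The arrow $0\to1$ occurs when $\theta>r_1$. For every real $r$ we have $e^r\Pr(\theta>r)\leq\frac12$, since the left side is $\frac12$ for $r\geq0$ and $e^r-\frac12e^{2r}$ for $r<0$. Applying this to $r_1$ and $-r_1$ gives $M_{01}\leq1$.

Now let $l\geq2$. The event $l\leadsto0$ requires $r_2>0$ and cannot occur. The event $0\leadsto l$ requires $h_{l-2}>h_{l-1}>h_l$, which confines $\theta$ to an interval of length $r_{l-2}-r_l$. It also requires $\theta>r_1$, where the density is at most $\beta=\frac12\min\{1,e^{-r_1}\}$. If the event has positive probability, then
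\[
M_{0l}\leq\beta\,(r_{l-2}-r_l)\,e^{r_l}\leq\beta\,(e^{r_{l-2}}-e^{r_l}).
\]
The indices $l\geq2$ for which it has positive probability form an initial segment, so the sum telescopes:
\[
\sum_{l\geq2}M_{0l}\leq\beta\,(1+e^{r_1})\leq1 .\qedhere
\]
\end{proof}

\section{Tree Facets}

Since $\Delta_k\geq\eps_kz_k$, each tree inequality yields an inequality in the original variables,
\begin{equation}\label{eq:facet}
\sum_{k\in K}\frac{\Delta_k(x)}{\eps_k}\geq\kappa(K)-1,
\end{equation}
that is valid for $R_n(v)$. We now show that these inequalities account for a large and easily described class of facets.

Call a coefficient of $a$ {\em isolated} if its value occurs only once and is neither the largest nor the smallest. Let $G_\varphi^K$ be obtained from $G_\varphi$ by contracting all links outside $K$. It has $\kappa(K)$ nodes and edge set $K$. It is {\em nonseparable} if any two distinct edges lie on a common cycle.

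We use two results of \cite{GH18}. By Theorem~1 there, $H_n(v)$ has dimension $n-1$. By Lemma~2 there, if a valid inequality is tight at some circuit and omits at least four variables, then every equation satisfied by its tight circuits has equal coefficients on the omitted variables.

\begin{theorem}\label{th:facets}
Let $v$ be any domain.
\begin{enumerate}
\item[(a)] If $a$ has no isolated coefficient, then $g_R(a)=g_H(a)$.
\item[(b)] Every facet of $H_n(v)$ that has no isolated coefficient is defined by an inequality (\ref{eq:facet}) with $G_\varphi^K$ nonseparable.
\item[(c)] Suppose $K\neq\emptyset$, $G_\varphi^K$ is nonseparable, and cutting $[n]$ after each $k\in K$ leaves intervals of size at least four. Then (\ref{eq:facet}) defines a facet of $H_n(v)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) No two links of $K=\{k:\delta_k>0\}$ are consecutive, so there is an orientation in which no arrow leaves a link of $K$. For a minimum spanning tree, (\ref{eq:upper}) then gives $g_H(a)\leq\mst(w)$. Thus equality holds throughout (\ref{eq:sandwich}).

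(b) By the proof of (a), the facet is defined by $\sum_kw_k\Delta_k/\eps_k\geq\mst(w)$. By (\ref{eq:kruskal}), this is a positive combination of inequalities (\ref{eq:facet}) with nonempty sets $K$. Each of these is the sum of the inequalities (\ref{eq:facet}) for the edge sets $K'$ of the blocks of $G_\varphi^K$, where loops and bridges count as blocks. Indeed, $G_\varphi^{K'}$ is the block itself, and the sizes of spanning trees add over blocks. Every inequality in the combination is tight on the facet. Its coefficients are not all equal, so it defines a proper face, which must be the facet.

(c) Extend any spanning tree $T'$ of $G_\varphi^K$ to a spanning tree of $G_\varphi$ by links outside $K$, and orient as in (a). Lemma~\ref{le:patch} gives a circuit with $\Delta_k/\eps_k=\mathbf{1}_{k\in T'}$ for all $k\in K$. This circuit is tight for (\ref{eq:facet}).

Suppose $bx$ is constant on the tight circuits. For each of the intervals $I$, the variables indexed by $\varphi^{-1}(I)$ have equal coefficients in (\ref{eq:facet}). They can be eliminated with the equation $\sum_ix_i=\sum_iv_i$, so the lemma just quoted shows that $b$ is constant on $\varphi^{-1}(I)$. On $H_n(v)$ we can therefore write $bx=\beta_0+\sum_{k\in K}\beta_k\Delta_k/\eps_k$. All spanning trees of $G_\varphi^K$ now have the same $\beta$-weight. For two edges on a common cycle, there are two spanning trees that differ only by exchanging them. So the $\beta_k$, $k\in K$, are equal. Thus $b$ is a combination of the all-ones vector and the coefficient vector of (\ref{eq:facet}), and the face has dimension $n-2$.
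\end{proof}

\section{Comparison with the Subtour Relaxation}

We can now answer the comparison question of \cite{GH18} for the subtour elimination constraints. If no two links of a set $B$ are consecutive, the transpositions $(k\;\,k{+}1)$ for $k\in B$ are disjoint. Let $\sigma_B$ be $\varphi$ followed by all of them. It has $\Delta_k=\eps_k\mathbf{1}_{k\in B}$. If $B$ is a forest, the cycles of $\sigma_B$ correspond to its components.

\begin{lemma}\label{le:half}
Let $B$ consist of a spanning tree of $G_\varphi$ and one more link that is not a loop, and let $C$ be the cycle in $B$. If no two links of $B$ are consecutive, then $S_n(v)$ contains the point at which $\Delta_k/\eps_k$ is $\frac12$ on $C$, $1$ on $B\setminus C$, and $0$ elsewhere.
\end{lemma}

\begin{proof}
Average the matrices of $\sigma_B$ and $\sigma_{B\setminus C}$. We must show that the two permutations together have at least two arcs leaving each nonempty $V\subsetneq[n]$. This is clear if neither maps $V$ to itself. If one does, then the other has an arc leaving $V$ for each link of $C$ that has exactly one end in $V$. When $\sigma_{B\setminus C}$ preserves $V$ there are at least two such links, because $C$ joins the cycles of $\sigma_{B\setminus C}$ in a ring. When $\sigma_B$ preserves $V$, every $k\in C$ is such a link, because $\sigma_{B\setminus\{k\}}$ is a circuit and cannot preserve $V$.
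\end{proof}

\begin{corollary}
For every domain and $n\geq16$, at least $n!\,2^{-O(n)}$ facet-defining inequalities of $H_n(v)$ are valid for $R_n(v)$ but not for $S_n(v)$.
\end{corollary}

\begin{proof}
Let $K=\{4,8,\ldots,4\lfloor n/4\rfloor-4\}$ and color the resulting intervals cyclically with three colors. Let $\varphi$ be any permutation whose cycles are the three color classes. Then $G_\varphi^K$ is a triangle, possibly with parallel edges, so $\sum_{k\in K}\Delta_k/\eps_k\geq2$ defines a facet by Theorem~\ref{th:facets}(c). Lemma~\ref{le:half} with $B=\{4,8,12\}$ gives a point of $S_n(v)$ at which the left side is $3/2$.

There are at least $(n-3)!/3^{n-3}$ choices of $\varphi$. The facet determines the preimage under $\varphi$ of each interval, so it arises from at most $7!\cdot24^{n/4}$ of them.
\end{proof}

By comparison, the explicit families in \cite{GH18} have $2^{O(n)}$ members.

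\begin{theorem}
$S_n(u)$ closes $1/4$ of the gap. There is an objective $a$ for which $g_S(a)\leq(n-1)/2$ and $g_R(a)\geq2n-6$, so $1/4$ cannot be replaced by a larger constant.
\end{theorem}

\begin{proof}
Let $y$ satisfy (\ref{eq:sec}), and let $V$ be a nonempty proper union of cycles of $\varphi$. If an arc $(i,j)$ leaves $V$, then $\varphi(i)\in V$. A walk along the integers from $\varphi(i)$ to $j$ therefore steps out of $V$ across some link $k$. If $k\in V$, the arc is counted in $y(A_k,\overline{[k]})=z_k$. If $k+1\in V$, it is counted in $y(\bar A_k,[k])=z_k$. So the links with exactly one end in $V$ have total $z$-value at least $1$.

Summing over the components of $G_\varphi-K$ shows that $2z$ satisfies (\ref{eq:tree}). Hence $g_S(a)\geq\mst(w)/2\geq g_H(a)/4$, by the proof of Theorem~\ref{th:main}.

For the example, let $\varphi$ be the transposition $(1\;\,n)$ and let all $\delta_k=1$. Then $G_\varphi$ is a cycle with $n-1$ links. On $Y_n$, the sum of all $z_k$ is at least $n-2$, and the sum of any $n-2$ of them is at least $n-3$. By (\ref{eq:conflict}),
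\[
\sum_k\Delta_k\geq\sum_{k=1}^{n-1}z_k+\sum_{k=1}^{n-2}(z_k+z_{k+1}-1)\geq2n-6 .
\]
Now average the matrices of $\sigma_B$ and $\sigma_{B'}$, where $B$ and $B'$ are the odd and the even links. At this point $\sum_k\Delta_k=(n-1)/2$. Ignoring directions, its $2n$ arcs of weight $\frac12$ form the two hamiltonian cycles $1,2,\ldots,n$ and $n,2,3,\ldots,n-1,1$. Every cut is crossed by at least four arcs, equally many in each direction, so (\ref{eq:sec}) holds.
\end{proof}

\section{Random Objectives}

The loss in Theorem~\ref{th:main} is caused only by consecutive links in the minimum spanning tree. Such links turn out to be rare.

\begin{theorem}\label{th:random}
Let $a$ be uniformly distributed in $[0,1]^n$. With probability $1-O(1/\log n)$, the minimum of $ax$ over $R_n(u)$ is attained at a unique point, and that point is a circuit. In contrast, $g_S(a)<g_H(a)$ with probability at least $1/180-o(1)$.
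\end{theorem}

\begin{proof}
Here $\varphi$ is uniform and independent of $w=\delta$. The spacings $\delta_k$ are distributed as independent exponential variables multiplied by a common random factor. Rank the links from $1$ to $n-1$ by increasing weight. The ranking is uniform and independent of $\varphi$. A link is in the minimum spanning tree $T$ exactly when links of lower rank do not connect its ends in $G_\varphi$.

Put $L=\ln n$. Call a cycle of $\varphi$, and each city on it, {\em $t$-short} if its length is at most $2nL^5/t$. We first show that the following holds with probability $1-O(1/L)$:
\begin{quote}
$(*)$ For every $t\in[n-1]$, the cycles that are not $t$-short are connected to one another by links of rank below $t$.
\end{quote}
The expected number of cycles is at most $1+L$, so with probability $1-O(1/L)$ there are at most $L^2$. Condition on the ranking and on such a list of cycle lengths. The cycles then form a uniformly random partition with these sizes. A longest cycle $C_0$ has $|C_0|\geq n/L^2$.

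For another cycle $C$, put $t_C=\lceil nL^5/|C|\rceil$ and suppose that $t_C<n$. Among the links of rank at most $t_C$, choose at least half that have the same parity, and hence disjoint ends. Let $X$ count the chosen links $k$ with $k\in C$ and $k+1\in C_0$. Each is counted with probability $q=|C||C_0|/(n(n-1))$, and any two with probability at most $q^2(1+O(1/n))$. Since $\mathbb{E}X\geq L^3/2$, Chebyshev's inequality gives $\Pr(X=0)=O(L^{-3})$. With probability $1-O(1/L)$, therefore, every such $C$ is joined to $C_0$ by a link of rank at most $t_C$. A cycle that is not $t$-short has $t_C<t$, so $(*)$ follows.

Suppose that $(*)$ holds and that $T$ contains consecutive links of ranks $s<t$. Their three ends lie on distinct cycles. One end of the link of rank $s$ must be $s$-short. Moreover, either both ends of that link are $t$-short or the third city is $t$-short, since otherwise all three are connected by links of rank below $t$. In either case, one of the three cities is $s$-short and another is $t$-short.

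Two given cities lie on distinct cycles of given lengths with probability at most $1/(n(n-1))$. Given the ranking, the situation just described thus has probability $O(L^{10}/(st))$. For each of the $n-2$ consecutive pairs, the mean of $1/(st)$ is $O(L^2/n^2)$. The total probability is $O(L^{12}/n)$. So with probability $1-O(1/L)$, no two links of $T$ are consecutive. Then $g_R(a)=g_H(a)$ by (\ref{eq:upper}) and (\ref{eq:sandwich}). The minimizer over a fixed polytope is almost surely unique, which proves the first statement.

For the second, let $k_1,k_2,k_3$ be the links of ranks $1,2,3$. With probability $1-o(1)$ they have six distinct ends. Deleting all other cities from the cycles of $\varphi$ leaves a uniform permutation of these six. Of the $720$ possibilities, $8$ are perfect matchings that never match the two ends of a link, and then the three links form a triangle in $G_\varphi$. Independently, $w_{k_3}-w_{k_2}<w_{k_1}$ with probability $1/2-o(1)$, by the memoryless property.

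Under $(*)$, a link of rank $t$ that is consecutive to $k_3$ can be in $T$ only if one of its ends is $t$-short. This has probability at most $4L^5/t$, whose mean is $o(1)$. Hence with probability at least $1/180-o(1)$, Lemma~\ref{le:half} applies to $B=T\cup\{k_3\}$ and gives
\[
g_S(a)\leq\mst(w)-\tfrac12(w_{k_1}+w_{k_2}-w_{k_3})<\mst(w)\leq g_H(a).\qedhere
\]
\end{proof}

\section{Limits of Compact Relaxations}

The {\em size} of a linear or semidefinite system is its number of inequalities or the order of its matrix, with equations not counted. The system {\em describes} any affine image of its solution set. The least size of a description is the linear or semidefinite {\em extension complexity}. For a set $W$ of vertices of a graph, let $\alpha(W)$ be the largest size of a stable subset of $W$. We use the following result, which is Main Theorem~4 of \cite{PP26} for the factor $2$.

\begin{theorem}[Pelleriti and Pokutta]\label{th:pp}
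There are constants $c_0>0$ and $D$ such that for all large $N$, some graph $\Gamma_0$ on $N$ vertices with maximum degree at most $D$ has the following property. Suppose a set $Q$ contains a point $x^I$ for each stable set $I$. Suppose also that for each vertex set $W$ there is an affine function $L_W$ with $L_W(x^I)=|I\cap W|$ for all $I$ and $L_W\leq2\alpha(W)$ on $Q$. Then every linear or semidefinite description of $Q$ has size at least $e^{c_0N}$.
\end{theorem}

We encode stable sets as spanning trees. Let $\Gamma$ be a graph with $m\geq1$ edges and no isolated vertices, and let $n\geq9m$. An {\em incidence} is a vertex together with an edge at that vertex. Arrange the incidences at each vertex in a cyclic order, and let $\iota^+$ be the one after $\iota$. Introduce a label $0$ and two labels $\ell_\iota,\ell'_\iota$ for each incidence. For each edge, with incidences $\iota$ and $\lambda$, form the word
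\[
\ell_{\iota^+},\;\;0,\;\;\ell'_\iota,\;\;\ell_\iota,\;\;0,\;\;\ell_\lambda,\;\;\ell'_\lambda,\;\;0,\;\;\ell_{\lambda^+}.
\]
Concatenate these words and pad with zeros to length $n$. Let $\varphi$ be a permutation whose cycles are the sets of positions with the same label. Then $G_\varphi$ has $4m+1$ nodes. The eight links inside a word are {\em light}, and all other links are {\em heavy}. We name the links inside the word above, in order,
\[
\mathrm{entry}(\iota^+),\;\mathrm{exit}(\iota),\;\mathrm{middle}(\iota),\;\mathrm{port}(\iota),\;
\mathrm{port}(\lambda),\;\mathrm{middle}(\lambda),\;\mathrm{exit}(\lambda),\;\mathrm{entry}(\lambda^+).
\]
The four links of an incidence {\em belong} to its vertex. The entry and port of $\iota$ both join $0$ to $\ell_\iota$, the middle joins $\ell_\iota$ to $\ell'_\iota$, and the exit joins $\ell'_\iota$ to $0$. A spanning tree of light links is thus obtained by taking, for each incidence, any two of its links other than the pair \{entry, port\}.

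A {\em conflict} is a pair of consecutive links in such a tree. Suppose there is no conflict among the links that belong to some vertex. Each incidence at that vertex then uses \{port, exit\}, \{entry, middle\} or \{entry, exit\}. If $\iota$ uses its exit, then $\iota^+$ cannot use its entry, so $\iota^+$ uses \{port, exit\}, and this propagates around the vertex. Hence either all incidences at the vertex use \{port, exit\}, and we say the vertex is {\em on}, or all use \{entry, middle\}.

The only other conflicts are between the two ports of an edge. So the conflict-free light spanning trees are exactly the trees $T_I$ whose on-vertices form a stable set $I$. Let $x^I$ be the circuit $\sigma_{T_I}$. It has $\Delta_k=\eps_k\mathbf{1}_{k\in T_I}$.

\begin{lemma}\label{le:stable}
(a) For every domain, the points $x^I$ are the vertices of a face of $H_n(v)$ that is affinely isomorphic to the stable set polytope of $\Gamma$.

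(b) Let $v=u$. For each vertex set $W$ there is an objective $a^W$ with
\[
a^Wx^I-a^Wx^\varphi=8m-|I\cap W|\;\mbox{ for all $I$},\qquad g_H(a^W)=8m-\alpha(W),
\]
and with $x^\varphi$ minimizing $a^Wx$ over $P_n(u)$.
\end{lemma}

\begin{proof}
For any circuit, the $z_{kl}$ are nonnegative integers. Applying (\ref{eq:tree}) to $K=\{k:z_k=0\}$ shows that the links with $z_k\geq1$ contain a spanning tree $T$.

(a) Put $\delta_k=1/\eps_k$ for light links and $\delta_k=2/\eps_k$ for heavy ones. By (\ref{eq:gain}), every circuit has $\sum_k\delta_k\Delta_k\geq4m$. Equality forces $T$ to be light, $z_k=\mathbf{1}_{k\in T}$, and $z_{kl}=0$ for $k\neq l$. By (\ref{eq:conflict}), $T$ then has no conflict. So the circuits attaining equality are exactly the $x^I$. The incidence vector of $T_I$, and hence $x^I$, is an injective affine function of the incidence vector of $I$.

(b) Select one port at each vertex of $W$. Put $\delta_k=1$ for the selected ports, $\delta_k=2$ for the other light links, and $\delta_k=8m$ for heavy links. Then $\sum_k\delta_k\Delta_k(x^I)=8m-|I\cap W|$.

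It remains to show that every circuit has $\sum_k\delta_k\Delta_k\geq8m-\alpha(W)$. This is clear if its tree $T$ has a heavy link. Otherwise let $X\subseteq W$ be the set of vertices whose selected port is in $T$, and let $q$ be the number of conflicts. By (\ref{eq:gain}) and (\ref{eq:conflict}),
\[
\sum_k\delta_k\Delta_k\geq8m-|X|+q .
\]
For each conflict, discard a vertex to which one of its links belongs. The remaining vertices of $X$ are on. No two of them are adjacent, since their ports would form a conflict. Hence $|X|-q\leq\alpha(W)$.
\end{proof}

\begin{theorem}\label{th:lower}
The linear and semidefinite extension complexities of $H_n(v)$ are $2^{\Theta(n)}$, uniformly over all domains $v$. Moreover, there is a constant $\eta>0$ such that, if a relaxation of $H_n(u)$ closes $1-\eta$ of the gap, every linear or semidefinite description of it has size $2^{\Omega(n)}$.
\end{theorem}

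\begin{proof}
Tours correspond to source--sink paths in the acyclic dynamic programming network of \cite{HK62}, which has $O(n^22^n)$ arcs. So $H_n(v)$ is a linear image of the unit flow polytope of that network. This gives the upper bound.

For the lower bounds, take $\Gamma_0$ from Theorem~\ref{th:pp} with $N=\lfloor n/(9(D+1))\rfloor$. Attach a pendant edge to each vertex to obtain $\Gamma$, which has $m\leq(D+1)N$ edges. By Lemma~\ref{le:stable}(a), a face of $H_n(v)$ projects onto the stable set polytope of $\Gamma_0$. Passing to a face only adds an equation, so every description of $H_n(v)$ has size at least $e^{c_0N}$.

Next choose a constant $\gamma>0$ so small that, for large $N$, there are at most $\frac12e^{c_0N}$ vertex sets $W$ of $\Gamma_0$ with $|W|\leq\gamma N$. Put $\eta=\gamma/(8(D+1)^2)$, and suppose that $Q$ closes $1-\eta$ of the gap. For each vertex set $W$ of $\Gamma_0$, define
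\[
L_W(x)=8m-(a^Wx-a^Wx^\varphi).
\]
By Lemma~\ref{le:stable}(b), $L_W(x^I)=|I\cap W|$, and on $Q$ we have
\[
L_W\leq8m-(1-\eta)\big(8m-\alpha(W)\big)\leq\alpha(W)+\frac{\gamma N}{D+1}.
\]
If $|W|>\gamma N$, this is at most $2\alpha(W)$, because $\alpha(W)\geq|W|/(D+1)$. For each smaller $W$, add the inequality $L_W\leq\alpha(W)$ to the description of $Q$. These inequalities cut off no $x^I$ and increase the size by at most $\frac12e^{c_0N}$. Theorem~\ref{th:pp} applies to the resulting set, so the original description has size at least $\frac12e^{c_0N}$.
\end{proof}

\section{Conclusions and Future Research}

The circuit constraint has a compact linear relaxation that is within a constant factor of its convex hull in every direction, measured from the permutohedron. For the standard domain the relaxation is exact in almost every direction, yet the worst-case factor cannot approach one at subexponential size. The best fraction of the gap that polynomial size can guarantee for this domain lies between $1/2$ and $1-\eta$, and we do not know its value. The proof of Theorem~\ref{th:main} makes no use of (\ref{eq:conflict}), so $R_n(u)$ itself may close more than half. It also remains to test computationally whether the tree inequalities are useful cuts for costs that have no Monge structure.

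\end{document}
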